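# Gradient-Free Minimax Optimization from Noisy Values: Tight Query Complexity and a Newton-Type Speedup

Claude

*Autonomous unpublished manuscript*

**Abstract.** In many black-box minimax problems a query returns one noisy function value, and the noise cannot be replayed at a second point. We study smooth nonconvex-strongly-concave and nonconvex-concave problems under this bandit feedback. In high dimension, we show that the query complexity of finding an $\epsilon$-stationary point is $\widetilde\Theta((d_1^2+\kappa d_2^2)\epsilon^{-6})$, where $d_1,d_2$ are the dimensions of the two variables and $\kappa$ is the condition number. Without strong concavity it is $\widetilde\Theta(d_1^2\epsilon^{-6}+d_2^2\epsilon^{-8})$. The lower bounds hold for all randomized algorithms. We then show that the cost of ill-conditioning saturates: $\widetilde{\mathcal O}((d_1^2+d_2^3)\epsilon^{-6})$ queries suffice for every $\kappa$, even if the problem is merely concave. The same method solves Lipschitz convex-concave problems in dimension $d$ with $\widetilde{\mathcal O}(d^3\epsilon^{-2})$ noisy values, whereas adversarial bandit algorithms lead to $\widetilde{\mathcal O}(d^5\epsilon^{-2})$.

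## 1 Introduction

Robust learning, adversarial training and two-player control lead to the problem

$$\min_{x\in\mathbb R^{d_1}}\Big\{\Phi(x)\triangleq\max_{y\in\mathbb R^{d_2}}f(x,y)\Big\},\tag{1}$$

where $f$ is concave in $y$ and may be nonconvex in $x$. When $f$ is the outcome of an experiment or a game, only its values can be observed.

Xu, Wang, Liang and Poor (2020) solve the strongly concave case with $\mathcal O((d_1+d_2)\kappa^3\epsilon^{-3})$ values. Their algorithm, ZO-VRGDA, evaluates the *same* smooth sample function at several nearby points, so most of the noise cancels. This is often impossible in the applications that motivate gradient-free minimax optimization, such as multi-agent learning with bandit feedback and robotics. There every evaluation has fresh noise. This raises the following question.

- *How many function values does minimax optimization need when the noise cannot be cancelled, and how does the answer depend on the dimensions, the condition number and the accuracy?*

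We answer it up to logarithmic factors in high dimension. We also give an algorithm whose complexity does not depend on the condition number.

**Table 1.** Query complexity with noisy values. Here $d=d_1+d_2$; logarithms and other parameters are omitted.

| Problem | Method | Upper bound | Lower bound (high dimension) |
|---|---|---|---|
| Convex-concave | One-point mirror descent (Beznosikov et al., 2021) | $d^2\epsilon^{-4}$ | |
| Convex-concave | Rate given by adversarial regret bounds (Lattimore, 2020) | $d^5\epsilon^{-2}$ | |
| Convex-concave | **Theorem 1** | $d^3\epsilon^{-2}$ | |
| Nonconvex-strongly-concave | **Theorems 2 and 3** | $(d_1^2+d_2^2\min\{\kappa,d_2\})\epsilon^{-6}$ | $(d_1^2+\kappa d_2^2)\epsilon^{-6}$ |
| Nonconvex-concave | **Theorems 2 and 3** | $(d_1^2+d_2^2\min\{\epsilon^{-2},d_2\})\epsilon^{-6}$ | $d_1^2\epsilon^{-6}+d_2^2\epsilon^{-8}$ |

### 1.1 Main Contributions

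We prove upper and lower bounds for (1) that match in both dimensions, the condition number, the noise level, the smoothness, the initial gap and the accuracy. To our knowledge, these are the first tight bounds for nonconvex minimax optimization with noisy values. The lower bound also shows that smooth strongly convex *minimization* with noisy values costs a full factor of $\kappa$ when $d\ge\kappa^2$.

We then replace the factor $\kappa$ by $d_2$. The main step is a regret bound for a bandit Newton method. Its regret is $\widetilde{\mathcal O}(d^{3/2}\sqrt n)$ against every comparator and any adaptive opponent, provided that its regret against one fixed point never becomes very negative. A saddle point is such a point. Thus self-play attains the rate of Lattimore and György (2023) for a fixed loss.

One regime remains open. With $T=\ell\Delta/\epsilon^2$ in the notation of Section 2, our lower bound stops growing once $\kappa$ exceeds $\sqrt{d_2/T}$. We do not claim that $d_2^3$ is optimal.

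### 1.2 Related Work

For *gradient-free nonconvex minimax optimization*, the methods of Wang et al. (2020) and Xu et al. (2020) use shared samples. So does the nonsmooth method of Shi and Luo (2026). Lower bounds with stochastic gradients were obtained by Zhang, Wu and Yang (2026) and Wu, Gu and Yang (2026).

For *convex minimization with noisy values*, the estimator of Flaxman et al. (2005) leads to $\mathcal O(d^2\kappa\epsilon^{-2})$ queries on smooth strongly convex functions (Akhavan et al., 2020). The lower bound $\Omega(d^2\epsilon^{-2})$ of Shamir (2013) has no factor $\kappa$. Our Newton update, its focus region and its log-determinant potential come from Lattimore and György (2023). Fokkema et al. (2024) extend that method to adversarial losses through bonuses and restarts, at a higher cost in dimension. We show that neither device is needed in self-play.

Our *lower bound* uses several earlier ideas. Rajaraman and Han (2026) hide a Lipschitz convex objective in an unknown tube and obtain $\Omega(\min\{d^{5/2}\epsilon^{-2},d^2\epsilon^{-4}\})$. We build a smooth, strongly concave tube and make it protect every link of a nonconvex chain. The chain adapts Carmon et al. (2020), with suffix gates as in Arjevani et al. (2023). Xia and Yuan (2026) place a direction-estimation task behind each link for minimization with shared samples. Counting robustly independent queries near a hidden subspace is in the spirit of Marsden et al. (2022).

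### 1.3 Notations

The norm $\|\cdot\|$ is Euclidean or spectral, $\|v\|_P^2=v^\top Pv$, and $\mathbb B(x,r)$ is a closed ball. The letters $c,C$ denote positive absolute constants that may change between lines. The notation $\widetilde{\mathcal O}$ hides logarithms of the parameters and of the inverse failure probability $1/p$, where $p\le1/2$.

## 2 Preliminaries

### 2.1 Zeroth-order Estimators

A query at $(x,y)$ returns $f(x,y)+\xi$. Given the past and the query, $\xi$ is centered and $\sigma$-subgaussian. The lower bounds use independent $N(0,\sigma^2)$ noise.

For a loss $\phi$ on $\mathbb R^d$, let $o(z,v)$ be the difference of noisy evaluations at $z+v$ and at $z$. If $w$ is uniform on the unit sphere, then

$$g=\tfrac dh\,o(z,hw)\,w\tag{2}$$

is unbiased for the gradient of the average of $\phi$ over $\mathbb B(z,h)$. If $w\sim N(0,I)$ and $o=o(z,P^{-1/2}w)$, then

$$g=o\,P^{1/2}w,\qquad H=o\,P^{1/2}(ww^\top-I)P^{1/2}\tag{3}$$

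are unbiased for the gradient and Hessian of $z\mapsto\mathbb E\phi(z+P^{-1/2}w)$. Both facts follow by integration by parts.

### 2.2 Technical Assumptions

**Assumption 1.** $\Phi(0)-\inf\Phi\le\Delta$.

**Assumption 2.** The gradient of $f$ is $\ell$-Lipschitz.

**Assumption 3.** For every $x$, the function $f(x,\cdot)$ is $\mu$-strongly concave, with $\mu\ge0$, and has a maximizer in $\mathbb B(0,D)$.

We write

$$\kappa=\ell/\mu\in[1,\infty],\qquad \kappa_\epsilon=\min\{\kappa,(\ell D/\epsilon)^2\},\qquad T=\ell\Delta/\epsilon^2 .$$

The function $\Phi$ is $\ell$-weakly convex. If $\mu>0$, it is also $(\kappa+1)\ell$-smooth (Lin et al., 2020).

**Definition 1.** Let $\operatorname{prox}(x)=\arg\min_{x'}\{\Phi(x')+\ell\|x'-x\|^2\}$. A point $x$ is $\epsilon$-stationary if $2\ell\|x-\operatorname{prox}(x)\|\le\epsilon$.

This is the usual Moreau-envelope criterion. A point with $\|\nabla\Phi(x)\|\le\epsilon/2$ satisfies it, so our lower bounds also cover the gradient criterion.

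## 3 ZO-PDA: Zeroth-Order Proximal Descent Ascent

The algorithm is built from two online players. A player works for $n$ rounds on a compact convex set $\mathcal K$ of diameter at most $R$. It starts at any $z_1\in\mathcal K$ and makes two queries to the current loss $\phi_t$ in each round.

**Gradient player** (parameters $h,\nu$). Form $g_t$ by (2) at $z_t$. Let $z_{t+1}$ be the Euclidean projection of $z_t-\frac{2}{\nu t}g_t$ onto $\mathcal K$.

**Newton player** (parameter $V$). Let $d$ be an upper bound on the dimension and let $C_0$ be a large absolute constant. Set

$$L=C_0\log\frac{nd}{p},\qquad \lambda=\frac1{dL^8},\qquad\gamma=\frac1V\sqrt{\frac dn},\qquad P_1=\Big(\frac{dL}R\Big)^2I .$$

Form $g_t,H_t$ by (3) at $(z_t,P_t)$, and update

$$P_{t+1}=P_t+\tfrac{\gamma\lambda}4H_t,\qquad z_{t+1}=\arg\min_{z\in\mathcal K}\|z-z_t+\gamma P_{t+1}^{-1}g_t\|_{P_{t+1}} .$$

The player aborts if $P_{t+1}$ is not positive definite or if a query would be farther than $R$ from $\mathcal K$.

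> **Algorithm 1: ZO-Play$(F,\mathcal X,\mathcal Y,n)$**
>
> 1. For $t=1,\dots,n$, let $x_t,y_t$ be the iterates of the two players. The $x$-player takes one step with loss $F(\cdot,y_t)$. The $y$-player takes one step with loss $-F(x_t,\cdot)$.
> 2. Return the averages $(\bar x,\bar y)$.

> **Algorithm 2: ZO-PDA**
>
> 1. Set $r=\epsilon/\ell$, $\eta=\ell r^2/128$ and $x^0=0$.
> 2. For $k=0,1,\dots$, run ZO-Play on $\mathbb B(x^k,r)\times\mathbb B(0,D)$ with
> $$F_k(x,y)=f(x,y)+\ell\|x-x^k\|^2-\frac{\eta}{2D^2}\|y\|^2,$$
> and set $x^{k+1}=\bar x$.
> 3. Return $x^k$ as soon as $\|x^{k+1}-x^k\|\le r/4$.

(a) Each player stays at its iterate while the other explores. Hence the loss of a round is fixed before the player's random direction is drawn.

(b) In ZO-PDA the $x$-player is always a gradient player, since $F_k$ is well conditioned in $x$.

(c) The $y$-player may be of either kind. The Newton player learns to explore widely in flat directions and narrowly in steep ones, which removes the condition number.

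## 4 Complexity Analysis

### 4.1 Main Results

We begin with convex-concave problems, where no smoothness is needed.

**Theorem 1.** *Let $\mathcal X\subset\mathbb R^{d_1}$ and $\mathcal Y\subset\mathbb R^{d_2}$ be compact convex sets of diameter at most $R$. Suppose that, on the product of their $R$-neighborhoods, $F$ is convex-concave, $G$-Lipschitz in each variable, and can be queried. For $0<\eta\le\sigma+GR$, ZO-Play with two Newton players achieves*

$$\max_{y\in\mathcal Y}F(\bar x,y)-\min_{x\in\mathcal X}F(x,\bar y)\le\eta$$

*with probability at least $1-p$, using $\widetilde{\mathcal O}\big((d_1+d_2)^3(\sigma+GR)^2\eta^{-2}\big)$ queries.*

Each round needs only standard matrix operations and one convex projection per player. We next turn to problem (1).

**Theorem 2.** *Let Assumptions 1–3 hold. Suppose $\epsilon\le\min\{\ell D,\sqrt{\ell\Delta}\}$ and $\epsilon(D+\sqrt{\Delta/\ell})\le\sigma$. With probability at least $1-p$, ZO-PDA returns an $\epsilon$-stationary point. The number of queries is*

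$$\widetilde{\mathcal O}\Big((d_1^2+\kappa_\epsilon d_2^2)\,\frac{\sigma^2\ell^3\Delta}{\epsilon^6}\Big)\quad\text{with a gradient $y$-player,}\tag{4}$$

$$\widetilde{\mathcal O}\Big(\big(d_1^2\sigma^2+d_2^3(\sigma+\ell D^2)^2\big)\frac{\ell^3\Delta}{\epsilon^6}\Big)\quad\text{with a Newton $y$-player.}\tag{5}$$

*If $\mu>0$, one further call to ZO-Play gives a point with $\|\nabla\Phi\|\le\epsilon$. The bounds then hold with $\kappa$ in place of $\kappa_\epsilon$ and an extra factor $1+\kappa^2/T$.*

**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. Suppose $T\ge C$, $\kappa_\epsilon\ge C$ and $\sigma\ge C\epsilon^2/\ell$. Put*

$$N=c\Big(d_1^2+d_2^2\min\Big\{\kappa_\epsilon,\sqrt{d_2/T}\Big\}\Big)\frac{\sigma^2\ell^3\Delta}{\epsilon^6},$$

*and suppose $d_1,d_2\ge CT\log(2+N)$. For every randomized algorithm making at most $N$ queries, some $f$ satisfying Assumptions 1–3 makes its output $\epsilon$-stationary with probability at most $1/4$.*

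The queries and the output may lie anywhere in the space. Combining Theorems 2 and 3 gives the tight rate.

**Corollary 1.** *Under the conditions of both theorems, if $d_2\ge\kappa_\epsilon^2T$, the query complexity of (1) is*

$$\widetilde\Theta\big((d_1^2+\kappa_\epsilon d_2^2)\,\sigma^2\ell^3\Delta\,\epsilon^{-6}\big).$$

For $\mu=0$ the dual term is $d_2^2\sigma^2\ell^5D^2\Delta\epsilon^{-8}$. By (5), this exponent $8$ requires the dimension to grow: in any fixed dimension, $\widetilde{\mathcal O}(\epsilon^{-6})$ queries suffice.

**Corollary 2.** *Consider minimizing an $\ell$-smooth, $\mu$-strongly convex function on $\mathbb R^d$, with minimizer in $\mathbb B(0,D)$, to error $\eta\le c\min\{\mu D^2,\sigma^2/(\ell D^2)\}$. If $\kappa\ge C$ and $d\ge\max\{\kappa^2,C\log(\sigma/\eta)\}$, the query complexity is $\widetilde\Theta(d^2\kappa\sigma^2\eta^{-2})$.*

### 4.2 Outline of Technical Proof

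**Upper bounds.** The Newton player's quadratic model is valid only in a shrinking ellipsoid around its iterate. A duality gap, however, involves comparators outside that ellipsoid. The two players' regrets against a saddle point have a nonnegative sum, so an upper bound for one is a lower bound for the other. This keeps the saddle point well inside both ellipsoids. Points near the boundary then have larger cumulative loss than the saddle point. By convexity, so do all points beyond it.

**Lower bound.** The proof has three steps.

*Step 1.* A stationary point lies at the end of a chain with $\Theta(T)$ links. Link $i$ is visible only when the dual query correlates with a hidden vector $u_i$. Values depend on $u_i$ only in a thin tube around the graph of a hidden rotation $W$.

*Step 2.* The whole run gains too little information about $W$ to enter the tube along many independent directions. So the queries in the tube lie within $\mathcal O(\kappa^{-1/2})$ of a subspace of small relative dimension.

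*Step 3.* Outside that subspace, the signal about $u_i$ is weaker by a factor $\sqrt\kappa$. Each link therefore costs $\Omega(\kappa d_2^2\sigma^2)$ queries in normalized units.

## 5 Conclusion

We determined the high-dimensional query complexity of smooth nonconvex-concave and nonconvex-strongly-concave optimization with noisy values, up to logarithms. We also showed that ill-conditioning never costs more than one extra factor of the dual dimension. The optimal power of the dimension for very ill-conditioned problems remains open.

---

# Supplementary Materials

## A Technical Lemmas

### A.1 Preliminary Lemmas

We use the following standard facts.

**(F1) Online gradient descent** (Hazan et al., 2007). For $\nu'$-strongly convex losses, projected gradient descent with steps $1/(\nu't)$ has regret at most $\sum_t\|\nabla_t\|^2/(2\nu't)$, where $\nabla_t$ is the gradient it uses.

**(F2) Freedman's inequality.** Suppose martingale differences are bounded by $b$ and have conditional variance at most $v^2$. With probability at least $1-2e^{-x}$, their first $n$ partial sums are at most $C(v\sqrt{nx}+bx)$ in absolute value.

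**(F3) Spherical caps.** If $w$ is uniform on the unit sphere of $\mathbb R^m$ and $\|e\|\le1$, then $\mathbb P(\langle w,e\rangle\ge t)\le e^{-mt^2/2}$ for $t>0$.

**(F4) Fano's inequality.** If an event has probability at most $e^{-x}$ under the product of the laws of $W$ and $Z$, then its probability under their joint law is at most $(I(W;Z)+1)/x$.

**(F5) Log-Sobolev inequality** (Meckes, 2019, Chapter 5). Haar measure on $SO(m)$ satisfies $\operatorname{Ent}(g^2)\le(C/m)\,\mathbb E\|\nabla g\|_F^2$. Apply this to $g=\sqrt{q(z\mid W)}$, where $q$ is a smooth likelihood, and integrate over $z$. This gives

$$I(W;Z)\le (C/m)\,\mathbb E\|\nabla_W\log q(Z\mid W)\|_F^2 .$$

The next lemma is a version of the surrogate inequality of Lattimore and György (2023).

**Lemma 1.** *Let $\phi$ be convex and $1$-Lipschitz on a Euclidean space of dimension at most $d$. Let $g,H$ be the gradient and Hessian at $0$ of $\bar\phi(z)=\mathbb E\phi(z+w)$, where $w\sim N(0,I)$. If $L\ge2$, $0<\lambda\le1/(4dL)$ and $\|z\|\le1/(\lambda L)$, then*

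$$\phi(0)-\phi(z)\le-\langle g,z\rangle-\tfrac\lambda8z^\top Hz+4\operatorname{tr}H+(8d+\lambda^{-1})e^{-L}.$$

*Proof.* By mollification we may assume that $\phi$ is smooth. Put $H(a,s)=\mathbb E\nabla^2\phi(a+sw)$. Integration by parts gives $0\preceq H(a,s)\preceq I/s$.

*Shifts.* Fix a unit vector $v$ and let

$$J(a)=\mathbb E\big[e^{\langle a,w\rangle}v^\top\nabla^2\phi(w)v\big]=e^{\|a\|^2/2}\,v^\top H(a,1)v .$$

This function is log-convex by Hölder's inequality. If $\|a\|\le1/L$, then $J(-La)\le2$, so $J(a)\ge J(0)(J(0)/2)^{1/L}$. Thus either $J(0)<2e^{-L}$ or $J(a)\ge J(0)/e$. In both cases $H(a,1)\succeq H/4-e^{-L}I$. Taylor's formula gives

$$\bar\phi(\lambda z)\ge\bar\phi(0)+\lambda\langle g,z\rangle+\tfrac{\lambda^2}8z^\top Hz-e^{-L}.\tag{6}$$

*Dilations.* The function $M(b)=\mathbb E[e^{b\|w\|^2}\operatorname{tr}\nabla^2\phi(w)]$ is also log-convex. For $s\ge1$ and $b=(1-s^{-2})/2$,

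$$\operatorname{tr}H(0,s)\le M(b)\le s^d\operatorname{tr}H(0,s).$$

In particular $M(b)\le2d$ for $0\le b\le1/(4d)$. If $1\le s\le1/(1-\lambda)$, then $b\le\lambda$, and so

$$\operatorname{tr}H(0,s)\le M(0)^{1-1/L}(2d)^{1/L}\le3\operatorname{tr}H+6de^{-L}.$$

We have $\frac{d}{ds}\mathbb E\phi(sw)=s\operatorname{tr}H(0,s)$. Convexity therefore gives

$$\begin{aligned}\bar\phi(\lambda z)&\le\lambda\phi(z)+(1-\lambda)\,\mathbb E\phi\big(w/(1-\lambda)\big)\\&\le\lambda\phi(z)+(1-\lambda)\bar\phi(0)+\lambda(4\operatorname{tr}H+8de^{-L}).\end{aligned}$$

Combine this with (6), divide by $\lambda$, and use $\phi(0)\le\bar\phi(0)$. ∎

### A.2 Useful Properties of the Two Players

In this subsection the loss $\phi_t$ may depend arbitrarily on the history before round $t$. Define

$$\operatorname{Reg}_t(z)=\sum_{s\le t}\big(\phi_s(z_s)-\phi_s(z)\big),$$

and let $L=C_0\log(nd/p)$.

**Lemma 2.** *Suppose that on the $h$-neighborhood of $\mathcal K\subset\mathbb R^d$ the losses are $\nu$-strongly convex, $\ell'$-smooth and $G$-Lipschitz. With probability at least $1-p$, the gradient player satisfies, for all $t\le n$,*

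$$\max_{z\in\mathcal K}\operatorname{Reg}_t(z)\le\frac{Cd^2(\sigma+Gh)^2L^2}{\nu h^2}+\frac{n\ell'h^2}2 .$$

*Proof.* Let $\bar\phi_s$ be the ball average of $\phi_s$. It is $\nu$-strongly convex and satisfies $\phi_s\le\bar\phi_s\le\phi_s+\ell'h^2/2$. Put $e_s=g_s-\nabla\bar\phi_s(z_s)$ and $A=d(\sigma+Gh)/h$.

The variables $\|g_s\|$ and $\|e_s\|$ have conditional subgaussian norm at most $CA$. With probability at least $1-p/2$, all of them are at most $CA\sqrt L$. Strong convexity gives

$$\bar\phi_s(z_s)-\bar\phi_s(z)\le\Big[\langle g_s,z_s-z\rangle-\tfrac\nu4\|z-z_s\|^2\Big]+q_s(z),$$

where $q_s(z)=\langle e_s,z-z_s\rangle-\tfrac\nu4\|z-z_s\|^2$. By (F1), the bracketed terms sum to at most $CA^2L^2/\nu$.

For the other terms we use an auxiliary sequence, as in Nemirovski et al. (2009). Let $z_s'$ be the iterates of projected gradient ascent on the $q_s$, with steps $2/(\nu s)$. Since $\nu\operatorname{diam}\mathcal K\le2G$, (F1) gives

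$$\max_z\sum_{s\le t}q_s(z)\le\sum_{s\le t}q_s(z_s')+CA^2L^2/\nu .$$

The point $z_s'$ is predictable and $e_s$ is conditionally centered. Hence $\exp\big(c\nu A^{-2}\sum_{s\le t}q_s(z_s')\big)$ is a supermartingale for small $c$. By Ville's inequality, with probability at least $1-p/2$ all these sums are at most $CA^2L/\nu$. ∎

**Lemma 3.** *Suppose the losses are convex and $G$-Lipschitz on the $R$-neighborhood of $\mathcal K$. Let $V\ge\sigma+GR$, $n\ge d^3$ and $B=VL^{12}\sqrt{d^3n}$. Fix $z^*\in\mathcal K$. With probability at least $1-p$, the Newton player does not abort, and for every $t\le n$,*

$$\operatorname{Reg}_s(z^*)\ge-B\ \text{ for all }s<t\quad\Longrightarrow\quad\max_{z\in\mathcal K}\operatorname{Reg}_t(z)\le B .$$

*Proof.* Rescale so that $R=V=1$. By infimal convolution, extend each loss to a convex $1$-Lipschitz function on the whole space. We analyze the player on these extensions and check that its queries stay in the original domain.

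Let $\bar g_s$ and $\bar H_s\succeq0$ be the conditional means of $g_s$ and $H_s$. Put

$$\bar P_t=P_1+\tfrac{\gamma\lambda}4\sum_{s<t}\bar H_s,\qquad\varrho=\frac1{\lambda L}=dL^7 .$$

Then $\gamma B=d^2L^{12}$, so $5\gamma B\le\varrho^2/100$. Call round $t$ *regular* if $\frac12\bar P_s\preceq P_s\preceq\frac32\bar P_s$ for all $s\le t$. This property is predictable.

**Step 1: concentration.** In a regular round, $\|P_s^{-1/2}\|\le\sqrt2/(dL)$. The observed difference $o_s$ therefore has conditional subgaussian norm at most $C$. Except with probability $p/2$, all regular rounds satisfy

$$|o_s|\le L,\qquad\|w_s\|^2\le dL.\tag{7}$$

Their queries are then within distance $1$ of $\mathcal K$.

Let $e_s$ be predictable vectors with $\|e_s\|\le1$ that vanish in irregular rounds. Consider the variables

$$o_s\langle e_s,w_s\rangle\qquad\text{and}\qquad o_s\big(\langle e_s,w_s\rangle^2-\|e_s\|^2\big).$$

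They have conditional second moment at most $C$, and on (7) they are at most $CdL^2$ in absolute value. Truncating them to (7) changes the sum of their conditional means by at most $1$. Apply (F2) with $x=dL^2$ and use $n\ge d^3$. All centered partial sums are then bounded in absolute value by

$$CL^4\sqrt{nd}.\tag{8}$$

Except with further probability $p/2$, this holds for any fixed collection of at most $e^{dL^2/2}$ sequences $(e_s)$. The collections used below are smaller than this.

**Step 2: every round is regular.** Suppose round $t$ is regular. Integration by parts gives $\|\bar H_s\|\le\|P_s\|^{1/2}$. Since $n\gamma\lambda\le\sqrt n$, it follows that

$$\|\bar P_{t+1}\|\le\Pi\triangleq2(dL)^2+n .$$

For each $v$ in an $e^{-L}$-net of the unit sphere and each power of two $\theta\in[1,3\Pi]$, apply (8) to

$$e_s=\theta^{-1/2}P_s^{1/2}v\cdot\mathbf 1\{v^\top P_sv\le\theta\}.$$

Choose $\theta$ between $\frac32v^\top\bar P_{t+1}v$ and $3v^\top\bar P_{t+1}v$. All indicators with $s\le t$ then equal one, so

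$$|v^\top(P_{t+1}-\bar P_{t+1})v|\le C\gamma\lambda\theta L^4\sqrt{nd}\le CL^{-4}\,v^\top\bar P_{t+1}v .$$

By (7), $\|P_{t+1}-\bar P_{t+1}\|\le n\Pi$. Passing from the net to all unit vectors thus adds at most $2n\Pi e^{-L}\le1$. Since $\bar P_{t+1}\succeq(dL)^2I$, round $t+1$ is regular.

In particular, the player does not abort, and $P_s\preceq3P_t$ whenever $s\le t$.

**Step 3: comparators near the iterates.** Fix $z$ in an $e^{-L}$-net of $\mathcal K$, and put $E_s(z)=\|z-z_s\|_{P_s}^2$. Suppose $E_s(z)\le\varrho^2$ for all $s\le t$. Projection does not increase the distance to $z$, so

$$E_{s+1}(z)\le E_s(z)-2\gamma\Big[\langle g_s,z_s-z\rangle-\tfrac\lambda8(z-z_s)^\top H_s(z-z_s)\Big]+\gamma^2\|g_s\|^2_{P_{s+1}^{-1}}.\tag{9}$$

We sum (9) over $s\le t$ and use three estimates.

- We have $E_1(z)\le d^2L^2$. By (7), the last terms in (9) sum to at most $3d^2L^3$.
- Apply (8) to $e_s=\varrho^{-1}P_s^{1/2}(z-z_s)\mathbf 1\{E_s(z)\le\varrho^2\}$. Replacing $g_s,H_s$ by $\bar g_s,\bar H_s$ in the bracket changes the sum by at most $C\gamma(\varrho+\lambda\varrho^2)L^4\sqrt{nd}\le Cd^2L^{11}$.
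- Apply Lemma 1 to $w\mapsto\phi_s(z_s+P_s^{-1/2}w)$. After the replacement, the bracket is at least $\phi_s(z_s)-\phi_s(z)-4\operatorname{tr}(P_s^{-1}\bar H_s)-(8d+\lambda^{-1})e^{-L}$.

Since $\bar H_s\preceq P_s$, we have $\frac{\gamma\lambda}4\bar H_s\preceq\bar P_s$. Also $\operatorname{tr}A\le2\log\det(I+A)$ for $0\preceq A\preceq I$. Therefore

$$\gamma\sum_{s\le t}\operatorname{tr}(P_s^{-1}\bar H_s)\le\frac C\lambda\log\frac{\det\bar P_{t+1}}{\det P_1}\le Cd^2L^9 .$$

Together these estimates give $2\gamma\operatorname{Reg}_t(z)+E_{t+1}(z)\le Cd^2L^{11}$. Passing from the net to $\mathcal K$ changes the left side by at most $1$. Hence, for every $z\in\mathcal K$,

$$\max_{s\le t}\|z-z_s\|_{P_s}\le0.9\varrho\quad\Longrightarrow\quad2\gamma\operatorname{Reg}_t(z)+E_{t+1}(z)\le\gamma B.\tag{10}$$

**Step 4: all comparators.** Assume the hypothesis of the lemma at time $t$. One round changes the regret by at most $1$, so $\operatorname{Reg}_s(z^*)\ge-2B$ for all $s\le t$. Induction with (10) gives

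$$E_s(z^*)\le5\gamma B\le\varrho^2/100\qquad(s\le t+1).$$

For $z\in\mathcal K$, let $\mathcal N(z)=\max_{s\le t+1}\|z-z^*\|_{P_s}$. If $\mathcal N(z)\le\varrho/2$, then (10) gives $\operatorname{Reg}_t(z)\le B/2$.

Otherwise, let $z'$ be the point of the segment $[z^*,z]$ with $\mathcal N(z')=\varrho/2$. Then (10) applies to $z'$. Moreover $P_s\preceq3P_{t+1}$ gives

$$\|z'-z_{t+1}\|_{P_{t+1}}\ge\frac{\varrho}{2\sqrt3}-\frac\varrho{10}\ge\frac\varrho6 .$$

Thus $2\gamma\operatorname{Reg}_t(z')\le\gamma B-\varrho^2/36<-4\gamma B\le2\gamma\operatorname{Reg}_t(z^*)$. The function $\operatorname{Reg}_t$ is concave, so $\operatorname{Reg}_t(z)\le\operatorname{Reg}_t(z')<0$. ∎

## B Proof of Theorem 1

Let $(x^*,y^*)$ be a saddle point on $\mathcal X\times\mathcal Y$. Give both players $d=\max\{d_1,d_2\}$, $V=\sigma+GR$ and failure probability $p/2$. Apply Lemma 3 to them with the points $x^*$ and $y^*$. For every $t$,

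$$\operatorname{Reg}^x_t(x^*)+\operatorname{Reg}^y_t(y^*)=\sum_{s\le t}\big(F(x_s,y^*)-F(x^*,y_s)\big)\ge0.\tag{11}$$

Suppose both regrets are at most $B$ at all times before $t$. By (11), both players satisfy the hypothesis of Lemma 3 at time $t$. So both regrets are at most $B$ at time $t$, against all comparators. By induction and Jensen's inequality,

$$\max_yF(\bar x,y)-\min_xF(x,\bar y)\le\frac{2B}n=2VL^{12}\sqrt{d^3/n}.$$

This is at most $\eta$ for some $n=\widetilde{\mathcal O}(d^3V^2\eta^{-2})$ with $n\ge d^3$. The algorithm makes $4n$ queries. ∎

## C Proof of Theorem 2

**Step 1: gradient bounds.** Suppose $\Phi(x^k)\le\Phi(0)$, and let $g=\nabla_xf(x^k,0)$. Assumptions 2 and 3 give

$$\Phi(x^k+v)\le\Phi(x^k)+\langle g,v\rangle+\ell D\|v\|+\tfrac\ell2\|v\|^2 .$$

Minimizing over $v$ shows that $\|g\|\le\ell D+\sqrt{2\ell\Delta}$. Hence, on $\mathbb B(x^k,2r)\times\mathbb B(0,3D)$,

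$$\|\nabla_xF_k\|\le C(\ell D+\sqrt{\ell\Delta}),\qquad\|\nabla_yF_k\|\le C\ell D .$$

The function $F_k$ is $3\ell$-smooth in each variable. It is $\ell$-strongly convex in $x$. It is strongly concave in $y$ with modulus $\mu+\eta/D^2\ge c\ell/\kappa_\epsilon$.

**Step 2: one call to ZO-Play.** Gradient players use these moduli and $h^2=\eta/(12\ell)$. The assumption on $\epsilon$ gives $Gh\le C\sigma$ in Lemma 2. With two gradient players, both regrets are at most $n\eta/4$ for

$$n=\widetilde{\mathcal O}\big((d_1^2+\kappa_\epsilon d_2^2)\sigma^2\eta^{-2}\big).$$

With a Newton $y$-player, take instead

$$n=\widetilde{\mathcal O}\big((d_1^2\sigma^2+d_2^3(\sigma+\ell D^2)^2)\eta^{-2}\big),\qquad V=\frac{\eta\sqrt{n/d_2^3}}{4L^{12}},$$

with $n$ large enough that $V\ge\sigma+C\ell D^2$ and $n\ge d_2^3$. Then $B=n\eta/4$. By Lemma 2, the $x$-player's regret is at most $B$ at all times. By (11) and Lemma 3, so is the $y$-player's.

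In either case the duality gap is at most $\eta/2$. The regularizer in $y$ changes values by at most $\eta/2$. So $x^{k+1}$ is $\eta$-optimal on $\mathbb B(x^k,r)$ for

$$\Phi_k(x)=\Phi(x)+\ell\|x-x^k\|^2 .$$

**Step 3: the outer loop.** Let $\hat x$ minimize $\Phi_k$ on that ball. Strong convexity gives $\|x^{k+1}-\hat x\|\le r/8$.

If the algorithm stops, then $\|\hat x-x^k\|\le3r/8$. So $\hat x$ is interior and equals $\operatorname{prox}(x^k)$, and $x^k$ is $\epsilon$-stationary. Otherwise,

$$\Phi(x^{k+1})\le\Phi(x^k)+\eta-\frac{\ell r^2}{16}\le\Phi(x^k)-\frac{\epsilon^2}{20\ell}.$$

This maintains the hypothesis of Step 1 and limits the number of calls to $20T+1$. A union bound over the calls proves (4) and (5).

**Step 4: the gradient criterion.** If $\mu>0$, then $\Phi_k$ is $4\kappa\ell$-smooth. Repeat the last call with $\eta'=\eta/(16\kappa)$ in place of $\eta$, and let $x'$ be the result. Then $\|\nabla\Phi_k(x')\|\le\sqrt{8\kappa\ell\eta'}=\epsilon/16$ and $\|x'-\hat x\|\le r/32$. Therefore

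$$\|\nabla\Phi(x')\|\le\frac\epsilon{16}+2\ell\Big(\frac{3r}8+\frac r{32}\Big)\le\epsilon .$$

By Step 2, this call costs $\widetilde{\mathcal O}(\kappa^2)$ times the bound for one ordinary call, with $\kappa$ in place of $\kappa_\epsilon$. ∎

## D Proof of Theorem 3

We first work in normalized units. In Sections D.1 and D.2, $T\ge1$ is an integer, $K\ge1$ is real, and the noise level is $\sigma\ge1$.

### D.1 The Hard Instance

Let $m=\lfloor d_2/2\rfloor$ and write $y=\sqrt K\,\omega$, where $\omega=(a,b)\in\mathbb R^m\times\mathbb R^m$. If $d_2$ is odd, we subtract the square of the remaining coordinate from the objective and ignore it. Draw independently:

- a Haar matrix $W\in SO(m)$;
- vectors $u_1,\dots,u_T\sim N(0,I_m/m)$;
- a uniformly random orthonormal family $U_1,\dots,U_T$ in $\mathbb R^{d_1}$.

Fix smooth monotone functions with values in $[0,1]$ as follows.

| Function | equals $0$ on | equals $1$ on |
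|---|---|---|
| $\Psi$ | $(-\infty,1/2]$ | $[1,\infty)$ |
| $\Psi_1$ | $(-\infty,1/8]$ | $[1/4,\infty)$ |
| $\psi$ | $(-\infty,1/16]$ | $[1/8,\infty)$ |
| $\theta$ | $[1,\infty)$ | $(-\infty,1/2]$ |

Fix also a smooth nondecreasing $\varphi\ge0$ that is constant near $\pm\infty$ and has $\varphi'\ge1$ on $[-10,1]$.

**The chain.** Let $R_0$ be a large constant times $\sqrt T$. Put

$$\pi(x)=\frac{x}{\sqrt{1+\|x\|^2/R_0^2}},\qquad s_0=1,\qquad s_i=\langle U_i,\pi(x)\rangle,\qquad S_i=\sum_{j\ge i}\Psi_1(s_j)^2 .$$

Define

$$\mathcal H(s)=-\sum_{i=1}^T\Psi(s_{i-1})\varphi(s_i),\qquad\Phi_\circ(x)=\mathcal H(s)+\frac{\|x\|^2}{20},$$

$$\chi_i=\Psi(2s_{i-1})\,\theta(S_i),\qquad\delta_i=-\Psi(s_{i-1})\,\theta(2S_i)\,\varphi(s_i).$$

If $\delta_i\ne0$, then $\chi_i=1$. At most one $\chi_i$ is nonzero at any point, because $\chi_j\neq0$ forces $S_i\ge1$ for all $i<j$.

**The tube.** Let $\zeta=\sqrt K(b-Wa)$. Fix a smooth even convex $\vartheta$ with $\vartheta(t)=t^2$ on $[-1,1]$, $|\vartheta'|\le3$ and $\vartheta''\le2$. Fix a smooth convex $\varsigma$ with $\varsigma(t)=0$ for $t\le-1$ and $\varsigma(t)=t$ for $t\ge1$. Put

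$$v(\omega)=12\sqrt K\big(\sqrt{1+\|\omega\|^2}-2\big),\qquad\Gamma(\omega)=v+\varsigma\big(\vartheta(\|\zeta\|)-v\big),$$

$$\beta(\omega)=\theta(\|\zeta\|^2)\,\theta(\|\omega\|^2).$$

The function $\Gamma$ is a smooth maximum of two convex functions. It is convex, and its Hessian is at most $CK$. For $\|\omega\|\le1$ we have $v\le-1$, so $\Gamma=\vartheta(\|\zeta\|)$. For $\|\omega\|\ge4$ we have $v\ge6\sqrt K\|\omega\|\ge\vartheta(\|\zeta\|)+1$, so $\Gamma=v$ does not depend on $W$.

**The objective.** For a large absolute constant $\Lambda$, let $c_0=\Lambda^{-2}$ and $q=1+K/(1+K)$. Define

$$\begin{aligned}f(x,y)={}&c_0\Big(\Phi_\circ-\sum_i\delta_i\Big)-\sum_i\frac{\chi_i^2}{4\Lambda q}-\Lambda\big(\|\omega\|^2+\Gamma(\omega)\big)\\&+\beta(\omega)\sum_i\Big(\chi_i\langle u_i,a\rangle+c_0\,\delta_i\,\psi(\Lambda\langle u_i,a\rangle)\Big).\end{aligned}\tag{12}$$

Call the instance *good* if $|\|u_i\|^2-1|\le c_1$ for all $i$, where $c_1$ is a small constant. This has probability at least $1-2Te^{-cm}$.

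**Lemma 4.** *A good instance is $C$-smooth in $(x,y)$ and $(1/K)$-strongly concave in $y$, with maximizers in $\mathbb B(0,\sqrt K)$. Moreover $\Phi(0)-\inf\Phi\le CT$, and $\|\nabla\Phi(x)\|<c_0/4$ implies $s_T\ge1$.*

*Proof.* *Concavity.* Regard the second line of (12) as a function of independent variables $(\omega,\zeta)$. Since $c_0\Lambda^2=1$, its second derivatives are bounded by a constant independent of $\Lambda$. It is supported where $\|\omega\|,\|\zeta\|\le1$. On that set, the first line depends on $\omega$ only through $-\Lambda(\|\omega\|^2+\|\zeta\|^2)$. So for large $\Lambda$, the function $f$ is $1$-strongly concave in $\omega$.

*Smoothness.* We have $\|\nabla_sS_i\|^2\le CS_i$ and $\|\nabla_s^2S_i\|\le C$. Hence $\chi_i$ and $\delta_i$ have bounded first and second derivatives in $s$. At each point only one index contributes, since the cutoffs vanish to infinite order at their zeros.

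Also $\|\nabla\mathcal H\|\le C\sqrt T$, and the tridiagonal Hessian of $\mathcal H$ is bounded. The map $\pi$ is $1$-Lipschitz and has second derivative at most $C/R_0$. Finally, $\omega$ and $\zeta$ are $\sqrt2$-Lipschitz linear functions of $y$, and $\Gamma$ is $C$-smooth in $y$. The chain rule gives joint smoothness.

*The maximum.* Fix $x$, and let $i$ be the index with $\chi_i\ne0$, or any index if there is none. The quadratic $\chi_i\langle u_i,a\rangle-\Lambda(\|\omega\|^2+\|\zeta\|^2)$ is maximized at

$$a=\frac{\chi_iu_i}{2\Lambda q},\qquad b=\frac K{1+K}Wa.\tag{13}$$

Near this point $\beta=1$. If $\delta_i\ne0$, then $\Lambda\langle u_i,a\rangle\ge\|u_i\|^2/4>1/8$, so $\psi=1$ nearby as well. Thus (13) is a critical point of $f(x,\cdot)$, and hence its maximizer. Substitution gives

$$\Phi=c_0\Phi_\circ+\sum_i\frac{\chi_i^2(\|u_i\|^2-1)}{4\Lambda q}.\tag{14}$$

The gap bound follows. For small $c_1$, the sum in (14) has gradient at most $c_0/4$. It remains to show that $\|\nabla\Phi_\circ\|\ge1/2$ whenever some $s_j<1$.

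*The chain gradient.* Choose $R_0\ge40$ so that $\|\nabla\mathcal H\|\le R_0/40$. If $\|x\|\ge R_0/2$, then $\|\nabla\Phi_\circ\|\ge R_0/20-R_0/40\ge1$.

Otherwise put $\rho=(1+\|x\|^2/R_0^2)^{-1/2}\in[0.89,1]$. Let $j$ be the first index with $s_j<1$. Then $\partial_j\mathcal H\le-\varphi'(s_j)\le0$, and

$$\langle U_j,\nabla\Phi_\circ\rangle=\rho\,\partial_j\mathcal H+\Big(\frac1{10\rho}-\frac{\rho\langle s,\nabla\mathcal H\rangle}{R_0^2}\Big)s_j ,$$

where $s=(s_1,\dots,s_T)$. The coefficient of $s_j$ lies in $[0.08,0.13]$. The expression is at most $-0.76$ if $s_j\in[-10,1)$, and at most $-0.8$ if $s_j<-10$. ∎

### D.2 Proof of Supporting Lemmas

Let $\alpha$ be a small constant, and let $c_2$ be a constant that is small compared with $\alpha$. Put

$$Q=\lfloor c_2Km^2\sigma^2\rfloor,\qquad k=\lceil\alpha m\rceil .$$

We count the output as a final query. Suppose the total number $n$ of queries satisfies

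$$n\le TQ/2,\qquad m\ge TK^2,\qquad m\ge C\log(2nT),\qquad d_1\ge CT\log(2nT).\tag{15}$$

Define a subspace $\mathcal V\subset\mathbb R^m$ along the run, starting from $\{0\}$. Call a query *novel* if

$$\|b-Wa\|\le K^{-1/2}\qquad\text{and}\qquad\operatorname{dist}(a,\mathcal V)\ge2K^{-1/2}.$$

After a novel query, add its vector $a$ to $\mathcal V$.

**Lemma 5.** *Conditionally on a good instance, the probability of at least $k$ novel queries is at most $1/50$.*

*Proof.* Condition on all $U_i$, all $u_i$ and the algorithm's random seed. Let $Z$ be the sequence of answers.

The function $f$ depends on $W$ only where $\|\omega\|\le4$, and there $\|\nabla_Wf\|_F\le C\sqrt K$. The score of $Z$ is the martingale $\sigma^{-2}\sum_t\xi_t\nabla_Wf(x_t,y_t)$. By (F5) and (15),

$$I(W;Z)\le\frac{CnK}{m\sigma^2}\le Cc_2TK^2m\le Cc_2m^2 .$$

Now suppose that $W$ is independent of $Z$, and fix the queries. Take $k$ of them such that each vector $a$ is at distance at least $2K^{-1/2}$ from the span of its predecessors. Given the action of $W$ on that span, $Wa$ is uniform on a sphere of radius at least $2K^{-1/2}$ in an affine space of dimension at least $m/2$.

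A ball of radius $K^{-1/2}$ meets this sphere inside a cap of angular radius $30^\circ$. By (F3), the cap has probability at most $e^{-3m/16}$. A union bound over the choice of queries shows that $k$ novel queries occur with probability at most

$$(ne^{-3m/16})^k\le e^{-km/8}.$$

By (F4), the true probability is at most $8(Cc_2m^2+1)/(\alpha m^2)\le1/50$. ∎

**Lemma 6.** *Under (15), with probability at least $9/10$ the instance is good and the output has $s_T\le1/8$.*

*Proof.* We compare the real run with an ideal run that proceeds through stages $i=1,\dots,T$. Call a query in stage $i$ *lucky* if

$$s_j>1/8\text{ for some }j\ge i,\qquad\text{or}\qquad\beta\ne0\text{ and }\Lambda\langle u_i,a\rangle>1/16 .$$

The ideal run answers by (12) plus noise, after setting $s_j=0$ for all $j\ge i$ and deleting the term containing $\psi(\Lambda\langle u_i,a\rangle)$.

For a query that is not lucky, this is the real answer. Indeed, the cutoffs $\Psi(s_j)$, $\Psi(2s_j)$ and $\Psi_1(s_j)$ vanish for $j\ge i$. The term of $\mathcal H$ containing $\varphi(s_i)$ cancels against $\delta_i$.

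Each ideal answer in stage $i$ has the form

$$f^{(i)}(x,y)+\beta\chi_i\langle u_i,a\rangle+\xi,$$

where $f^{(i)}$ and $\beta\chi_i$ depend only on the query, $W$ and $(U_j,u_j)_{j<i}$. Condition on these variables and on the history. The remaining $U_j$ are still uniform in the orthogonal complement of $U_1,\dots,U_{i-1}$. The vector $u_i$ is Gaussian, with some mean $\hat u_i$ and covariance

$$(mI+J/\sigma^2)^{-1},\qquad J=\sum_{\text{queries of stage }i}(\beta\chi_i)^2aa^\top .$$

End stage $i$ after $Q$ answers, or earlier if $\|\hat u_i\|\ge1/(32\Lambda)$. Halt the ideal run when $\dim\mathcal V=k$ or when stage $T$ ends.

*Lucky queries are rare.* By (F3), the first kind of luck has probability at most $Te^{-cd_1/T}$ per query. For the second kind, $\beta\ne0$ implies $\|a\|\le1$. Then $\langle u_i,a\rangle$ has conditional mean at most $1/(32\Lambda)$ and variance at most $1/m$, so the probability is at most $e^{-cm}$. By (15), the ideal run has a lucky query with probability at most $1/100$.

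*Stages rarely end early.* A query contributes to $J$ only if $\|b-Wa\|\le K^{-1/2}$. Such a query is either novel or within $2K^{-1/2}$ of $\mathcal V$. Let $\Pi_\perp$ be the projection onto $\mathcal V^\perp$. When the stage or the run stops,

$$\operatorname{tr}(\Pi_\perp J)\le4Q/K .$$

The matrix $A=J(J+m\sigma^2I)^{-1}$ satisfies $A\preceq I$ and $A\preceq J/(m\sigma^2)$. The posterior covariance has trace $1-\operatorname{tr}A/m$, and $\mathbb E\|u_i\|^2=1$. Hence, at this stopping time,

$$\mathbb E\|\hat u_i\|^2=\frac{\mathbb E\operatorname{tr}A}m\le\frac km+\frac{4Q}{Km^2\sigma^2}\le2\alpha+4c_2.\tag{16}$$

For small $\alpha$ and $c_2$, Markov's inequality shows that each stage ends early with probability at most $1/100$. So at least $T/2$ stages end early with probability at most $1/50$. If fewer do, then $n\le TQ/2$ queries cannot complete all the stages.

*Conclusion.* Couple the two runs through the same instance, seed and noise. They agree until a lucky query or a halt. We exclude four events: a bad instance, a lucky query, $k$ novel queries (Lemma 5), and completion of all stages. Their total probability is less than $1/10$. Outside them, the output is an unlucky query in some stage $i\le T$, so $s_T\le1/8$. ∎

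### D.3 Proof of Theorem 3

We return to the original parameters, and write $T_0$ for the integer chain length used above.

**The dual term.** Use the objective $A_0f(x/r_0,y/r_0)$, with $r_0=C'\epsilon/\ell$ and $A_0=\ell r_0^2/C_1$. Here $C_1$ is the smoothness constant of Lemma 4, and $C'$ is a large constant. Choose

$$T_0=\lfloor c\Delta/A_0\rfloor,\qquad K=c\min\big\{\kappa_\epsilon,\sqrt{d_2/T}\big\}.$$

The hypotheses of the theorem ensure that $T_0\ge1$, $K\ge1$ and $\sigma/A_0\ge1$.

By Lemma 4, a good instance is $\ell$-smooth and has gap at most $\Delta$. Its strong concavity modulus is $\ell/(C_1K)\ge\mu$. Its maximizers have norm at most $r_0\sqrt K\le D$. So Assumptions 1–3 hold.

If $x$ is $\epsilon$-stationary, then $\operatorname{prox}(x)$ is within $\epsilon/(2\ell)$ of $x$ and has primal gradient at most $\epsilon$. For large $C'$, in normalized units this distance is at most $1/2$ and this gradient is less than $c_0/4$. Lemma 4 gives $s_T\ge1$ at the proximal point, and so $s_T\ge1/2$ at $x$.

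The dimension conditions of the theorem imply those in (15). By Lemma 6, an algorithm with at most

$$c\,T_0Km^2\frac{\sigma^2}{A_0^2}=\Theta\Big(Kd_2^2\,\frac{\sigma^2\ell^3\Delta}{\epsilon^6}\Big)$$

queries succeeds with probability at most $1/4$ on some good instance.

**The primal term.** Split the minimization variable into $(x,a)$, with $a\in\mathbb R^m$ and $m=\lfloor d_1/2\rfloor$. Use the same chain in $x$, no tube, and the objective

$$\begin{aligned}&c_0\Big(\Phi_\circ-\sum_i\delta_i\Big)+\sum_i\frac{\chi_i^2}{4\Lambda}+\Lambda\|a\|^2-\|y\|^2\\&\qquad+\theta(\|a\|^2)\sum_i\Big(-\chi_i\langle u_i,a\rangle+c_0\,\delta_i\,\psi(\Lambda\langle u_i,a\rangle)\Big).\end{aligned}$$

As in Lemma 4, a good instance is $C$-smooth and $1$-strongly convex in $a$. Its minimizer in $a$ is $\chi_iu_i/(2\Lambda)$. At $y=0$ the minimum value is

$$c_0\Phi_\circ+\sum_i\frac{\chi_i^2(1-\|u_i\|^2)}{4\Lambda}.$$

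If the gradient in $(x,a)$ is at most a small constant, then $a$ is within that constant of its minimizer. The displayed function then has gradient less than $c_0/4$, so $s_T\ge1$.

The proof of Lemma 6 applies with $K=1$, $\beta=\theta(\|a\|^2)$ and $\mathcal V=\{0\}$. Here $\operatorname{tr}J\le Q$ gives (16) directly, and Lemma 5 is not needed. The same scaling yields the lower bound $c\,d_1^2\sigma^2\ell^3\Delta\epsilon^{-6}$.

The larger of the two lower bounds is at least half their sum, which proves the theorem. ∎

## E Proof of Corollary 2

For the upper bound, run the gradient player on $\mathbb B(0,D)$ with $\nu=\mu$ and $h^2=\eta/\ell$, and average its iterates. The condition on $\eta$ gives $Gh\le C\sigma$. Lemma 2 then gives $\widetilde{\mathcal O}(d^2\kappa\sigma^2\eta^{-2})$ queries.

For the lower bound, take a chain of length one and minimize $-f(0,\cdot)$ from (12). Here $\chi_1=1$. By strong concavity, a point whose error is below a small constant is close to (13) in the variable $\omega$. Such a point has $\beta\ne0$ and $\Lambda\langle u_1,a\rangle>1/16$, so it is lucky. The proof of Lemma 6 excludes this with probability at least $9/10$ when there are at most $Q/2$ queries.

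Scale values by $A_0=C\eta$ and lengths by $r_0=\sqrt{C_1A_0/\ell}$, and take $K=c\kappa$. The function is then $\ell$-smooth and $\mu$-strongly convex, with minimizer in $\mathbb B(0,D)$. The conditions on $d$ give (15), and $Q=\Theta(d^2\kappa\sigma^2\eta^{-2})$. ∎
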